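# Training time is a pointwise property of a hinge loss: the exact limit of randomized SMO

Claude

*Autonomous unpublished manuscript*

**Abstract:** Classification calibration reduces the Bayes consistency of a loss function to a question about a single input point. We prove that the training time of the corresponding Support Vector Machine (SVM) reduces in the same way. We consider Sequential Minimal Optimization (SMO) with random selection, $N$ examples, and a cost parameter $C$ that grows slowly enough to avoid overfitting. The whole trajectory of the algorithm converges to a piecewise linear flow that runs separately at each input point and does not depend on the kernel. The number of iterations is therefore asymptotic to a computable constant times $NC$. For the binary SVM with a noisy decision boundary, this is exactly $C$ passes over the data. For the multiclass loss with margin $\lambda$ on positive examples, the worst-case constant diverges at the upper edge of the uncalibrated interval, and we characterize the distributions on which a large margin gives an unbounded speed-up. Finally, the average of the SMO iterates is Bayes consistent for every $\lambda$, and also for the one-versus-rest and Weston–Watkins losses, even when the loss is not calibrated.

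**MSC 2020 subject classifications:** 68T10, 62H30, 90C25.

**Keywords and phrases:** Multiclass classification, hinge loss functions, Sequential Minimal Optimization, dual coordinate ascent, classification calibration, Bayes consistency.

## 1. Introduction

A surrogate loss function is chosen for the accuracy of its classifier and for the time needed to train it. The first criterion has an exact theory. Minimizing the surrogate risk leads to the Bayes rule if and only if the loss is classification calibrated, and this is checked at one input point at a time [2, 22]. For the second criterion we mostly have upper bounds, which cannot tell which of two losses trains faster.

Rodriguez-Lujan and Huerta [19] studied both criteria for the $L$-class losses

$$\Psi_y(f)=[\lambda-f_y]_++\sum_{j\ne y}[1+f_j]_+,\qquad \sum_{j=1}^L f_j=0. \tag{1}$$

They showed that (1) is calibrated for $\lambda\notin[0,(L-2)/2]$. They also timed SMO on a training set concentrated at a single point. It was slow where the Karush–Kuhn–Tucker (KKT) conditions of the solution change with $\lambda$, and fast for large $\lambda$. Real datasets behaved similarly. Their work leaves open why a single point should say anything about a kernel machine, in which all examples interact, and how the training time actually depends on the loss.

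We answer both questions, with the following results.

- **An exact limit for randomized SMO.** For a general class of hinge losses, every distribution, and every kernel that neither underfits nor overfits, the multipliers at an input $x$ follow a flow determined by the class probabilities at $x$ (Theorem 3).
- **Matching upper and lower bounds on training time.** The duality gap closes after $\rho M\tau^*NC$ iterations. Here $\rho M$ is an explicit normalization and $\tau^*$ is the time taken by the slowest single-point flow. The factor $1/\varepsilon$ of the standard bound [21] disappears.
- **The effect of the margin $\lambda$.** The worst-case training time diverges at both ends of $((L-2)/2,L-1)$. A large margin gives an unbounded speed-up if and only if one class dominates at almost every point (Proposition 4 and Corollary 5).
- **Consistency without calibration.** The running average of the iterates is Bayes consistent for all the losses (1), for one-versus-rest and for Weston–Watkins (Theorem 6).

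Section 2 fixes the setting. Section 3 introduces the single-point flow and reviews earlier analyses. Section 4 states the main theorem, Section 5 applies it to the family (1), and Section 6 treats Bayes consistency. Section 7 concludes. The longer proofs are in Appendices A and B.

## 2. Sequential Minimal Optimization for hinge loss functions

Let $(X_i,Y_i)_{i\le N}$ be independent copies of $(X,Y)$, with $Y\in\{1,\dots,L\}$ and $p_y(x)=P(Y=y\mid X=x)$. Decision functions take values in a finite-dimensional Euclidean space $V$. We consider losses

$$\Psi_y(f)=\sum_{r=1}^M[m_{yr}-\langle v_{yr},f\rangle]_+,\qquad |v_{yr}|^2=\rho>0. \tag{2}$$

The minimal $\Psi$-risk is $R^*_\Psi=\mathbb E\min_f\sum_yp_y(X)\Psi_y(f)$. The main examples follow, with $e_j$ the unit vectors, $\tilde e_j=e_j-\mathbf 1/L$, and $j\neq y$.

| Loss | $V$ | Pairs $(m,v)$ for label $y$ | $M$ | $\rho$ |
|---|---|---|---|---|
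| Binary, $y=\pm1$ | $\mathbb R$ | $(1,y)$ | $1$ | $1$ |
| Variable margin (1) | $\mathbf 1^\perp$ | $(\lambda,\tilde e_y)$, $(1,-\tilde e_j)$ | $L$ | $1-1/L$ |
| One-versus-rest | $\mathbb R^L$ | $(1,e_y)$, $(1,-e_j)$ | $L$ | $1$ |
| Weston–Watkins [23] | $\mathbf 1^\perp$ | $(1,e_y-e_j)$ | $L-1$ | $2$ |

Let $K$ be a measurable kernel with $K(x,x)=1$ and separable Hilbert space $H$. For an index $k=(i,r)$, write $m_k=m_{Y_ir}$, $v_k=v_{Y_ir}$ and $z_k=K(X_i,\cdot)v_k\in H\otimes V$. We divide the Lagrange multipliers by $C$, so that they form a vector $a\in[0,1]^{MN}$, and set $w_a=C\sum_ka_kz_k$. The primal and dual objectives are

$$\mathcal P(w)=\frac1N\sum_i\Psi_{Y_i}(w(X_i))+\frac{\|w\|^2}{2NC},\qquad W(a)=\frac1N\sum_km_ka_k-\frac{\|w_a\|^2}{2NC}. \tag{3}$$

For the loss (1), this is the $\lambda$-SVM of [19], which extends the Inhibitory SVM [7].

There is no offset, so SMO [18] updates one multiplier at a time. We study random selection, also known as stochastic dual coordinate ascent [6, 21]. Starting from $a^0=0$, each iteration draws $k$ uniformly and independently, and maximizes $W$ over $a_k$:

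$$a_k\leftarrow\operatorname{clip}_{[0,1]}\Big(a_k+\frac{G_k}{\rho C}\Big),\qquad G_k=m_k-\langle w_a,z_k\rangle. \tag{4}$$

The iterates are $a^t$ and $w^t=w_{a^t}$. The *training time* $T_\varepsilon$ is the first $t$ with $\mathcal P(w^t)-W(a^t)\le\varepsilon$.

The loss and the distribution are fixed, while $C$ and $K$ may depend on $N$. Let $\mathbf K$ be the Gram matrix and let $\mathrm{df}=\operatorname{tr}\mathbf K(\mathbf K+I/C)^{-1}$. As $N\to\infty$, we assume:

- **(H1) Large cost.** $C\to\infty$.
- **(H2) No overfitting.** $\mathbb E\,\mathrm{df}=o(N)$.
- **(H3) No underfitting.** For every bounded measurable $g$, $\inf_{u\in H}\{\mathbb E|u(X)-g(X)|+\|u\|^2/(NC)\}\to0$.

For a fixed universal kernel on a compact metric space, (H3) follows from (H1). If the kernel's integral operator has eigenvalues $\mu_j$, Jensen's inequality gives $\mathbb E\,\mathrm{df}\le\sum_j\min(1,NC\mu_j)$. Hence (H2) holds when $\mu_j=O(j^{-\beta})$ with $\beta>1$ and $C=o(N^{\beta-1})$. For a Gaussian kernel on a compact subset of $\mathbb R^d$, any $C\to\infty$ of at most polynomial growth satisfies all three hypotheses for every distribution.

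## 3. The single-point flow

Fix a probability vector $p$, and keep only the indices $(y,r)$ with $p_y>0$. Define

$$\langle b,b'\rangle_p=\sum_{y,r}p_yb_{yr}b'_{yr},\qquad Q_p=\Big\{b:\ 0\le b_{yr}\le1,\ \sum_{y,r}p_yb_{yr}v_{yr}=0\Big\}.$$

Maximizing $\langle m,b\rangle_p$ over $Q_p$ is the linear program dual to $\min_f\sum_yp_y\Psi_y(f)$, the problem that defines calibration. Let $\mathcal N$ be the normal cone of $[0,1]$, so $\mathcal N(0)=(-\infty,0]$, $\mathcal N(1)=[0,\infty)$, and $\mathcal N=\{0\}$ in between.

**Definition 1.** *The single-point flow is the Lipschitz curve $b(s;p)\in Q_p$, $s\ge0$, with $b(0;p)=0$, such that for almost every $s$ some $f\in V$, called a score, satisfies*

$$\dot b_{yr}\in m_{yr}-\langle v_{yr},f\rangle-\mathcal N(b_{yr})\quad\text{for all }(y,r). \tag{5}$$

*Its value is $D_p(s)=\langle m,b(s;p)\rangle_p$. The pointwise training time $\tau(p)$ is the first time after which the curve is constant.*

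Thus $b$ is the path of steepest ascent of a linear function on the polytope $Q_p$. Appendix A verifies the following facts.

**Property 2.** *The flow exists, is unique and is piecewise linear. The value $D_p$ increases strictly on $[0,\tau(p)]$ and ends at $\min_f\sum_yp_y\Psi_y(f)$. The flow and a suitable choice of score $f(s;p)$ are Borel in $(s,p)$. Both $\tau(p)$ and $|f(s;p)|$ are bounded by a constant that depends only on the loss.*

For the binary SVM, let $q<1$ be the probability of the more likely label, say $+1$. With the score $2q-1$, the majority multiplier moves at speed $2(1-q)$ and the minority multiplier at speed $2q$. When the latter reaches $1$, the score $1$ makes both stationary. Therefore

$$\tau=\frac1{2q},\qquad D_p(s)=\min\{4q(1-q)s,\ 2(1-q)\}. \tag{6}$$

For $q=1$ we have $Q_p=\{0\}$ and $\tau=0$.

### 3.1. Connection with other analyses of SMO

Shalev-Shwartz and Zhang [21] showed that, for the binary SVM with $C\geq1$, the iteration (4) reaches an expected gap $\varepsilon$ in $O(NC/\varepsilon)$ steps. Their refined bound needs few examples near the kink of the hinge. In our regime the limiting decision function places the majority labels on that kink.

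Upper bounds for other selection rules appear in [5, 8, 11]. Linear convergence is also known, with constants that depend on the particular training set [6, 15]. Kao et al. [9] explained why large $C$ slows down decomposition methods for linear SVMs. To our knowledge, no earlier result identifies the trajectory or the leading constant of the training time for a general distribution.

Several of our tools are borrowed. Lemma 7 is the one-step inequality of Nesterov [16] and Lu and Xiao [14], with the boundary term retained. Comparing two evolutions through their variational inequalities is a standard technique for gradient flows [17], as is the use of recovery sequences [1]. Timing SMO at a single point is the idea of [19].

## 4. The exact training time

Measure time in units of $\rho MNC$ iterations: let $h=1/(\rho MNC)$ and $a(s)=a^{\lfloor s/h\rfloor}$. Write $\|a\|_N^2=N^{-1}\sum_ka_k^2$, and define

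$$b^N_{(i,r)}(s)=b_{Y_ir}(s;p(X_i)),\qquad D(s)=\mathbb E\,D_{p(X)}(s),\qquad \tau^*=\operatorname{ess\,sup}\tau(p(X))<\infty.$$

By Property 2, $D(s)<R^*_\Psi$ for $s<\tau^*$, and $D(s)=R^*_\Psi$ for $s\ge\tau^*$.

**Theorem 3.** *Consider a loss (2) and any distribution, and assume (H1)–(H3).*

*i) For every $s\ge0$, $\ \mathbb E\|a(s)-b^N(s)\|_N^2\to0$ and $\mathbb E|W(a(s))-D(s)|\to0$.*

*ii) If $s>\tau^*$, then $P(T_\varepsilon\le s\rho MNC)\to1$ for every $\varepsilon>0$.*

*iii) If $0\le s<\tau^*$, then $P(T_\varepsilon>s\rho MNC)\to1$ for every $\varepsilon<R^*_\Psi-D(s)$.*

*Proof.* The full argument is in Appendix A; here is its outline. Each step (4) can change the decision function by an amount of order one, so we compare multipliers instead. They satisfy the variational inequality of a gradient flow up to an error $O(1/C)$. The single-point flow satisfies a matching inequality by (H3). The vector $b^N(s)$ cannot serve directly as a comparison point, because label noise can make its quadratic penalty of order $C$. We repair it using (H2) and an auxiliary SVM trained on that noise. When the two inequalities are added, the unknown value of $W$ cancels. □

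In short, $T_\varepsilon/(NC)\to\rho M\tau^*$ as $N\to\infty$ and then $\varepsilon\to0$. The limit involves neither the kernel nor the dimension of the input. For the binary SVM, suppose that $P(|p_{+1}(X)-1/2|<\delta)>0$ for every $\delta>0$. Then (6) gives $\tau^*=1$, and training takes $C$ passes over the data.

No other rule for choosing $k$ avoids the order $NC$ when $R_\Psi^*>0$. A step of size $\Delta$ raises $W$ by at least $\rho C\Delta^2/(2N)$, while $W(a^t)\le N^{-1}\max|m|\sum|\Delta|$. The Cauchy–Schwarz inequality gives $t\ge\rho NC\,W(a^t)/(2\max|m|^2)$.

## 5. Training time as a function of the margin λ

Consider the loss (1) with $L\ge3$. One unit of time is then $(L-1)NC$ iterations. Order the probabilities as $p_1\ge\dots\ge p_L$. If $p_1=1$, then $Q_p=\{0\}$ and $\tau=0$. Otherwise, put

$$S=\frac1L\sum_j\frac1{1-p_j},\qquad\Lambda=\lambda+1.$$

**Proposition 4.** *Let $p_1<1$.*

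*i) If $\lambda\le-1$, then $\tau(p)=(1-p_1)S$.*

*ii) If $p$ is not uniform and $\Lambda\ge\max\{L/p_1,\ L/(1-Lp_L)\}$, then*

$$0\le\tau(p)-[1-2p_1+p_L]_+\,S\le2/\Lambda.$$

*iii) If $(L-2)/2<\lambda<L-1$, then*

$$\tau(\tfrac12,\tfrac12,0,\dots,0)=\frac1{\lambda-(L-2)/2},\qquad\tau(\tfrac23,\tfrac13,0,\dots,0)\ge\frac{2L-1}{6(L-1-\lambda)}.$$

*Proof.* Let $\pi_j=b_{jj}$ be the positive multiplier of class $j$; it is ignored if $p_j=0$. The negative multipliers $b_{yj}$, $y\ne j$, solve the same scalar inclusion, so they have a common value $n_j$. With $g_j=1+f_j$, Definition 1 becomes

$$\dot\pi_j\in\Lambda-g_j-\mathcal N(\pi_j),\quad\dot n_j\in g_j-\mathcal N(n_j),\quad\sum_jg_j=L,\quad(1-p_j)n_j-p_j\pi_j=c, \tag{7}$$

where $c=c(s)$ does not depend on $j$. By uniqueness, any solution of (7) starting at zero is the flow.

CASE i. Take $g_j=1/(S(1-p_j))$. Then $\pi=0$ and $\dot c=1/S$ until $n_1=1$, which happens at $c=1-p_1$. Afterwards $g=(L,0,\dots,0)$ is stationary.

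CASE ii. There are three stages.

*Stage A*, omitted if $p_L=0$. Set $g_j=p_j\Lambda-\gamma$ if $p_j\Lambda\ge\gamma$, and $g_j=\Lambda-\gamma/p_j$ otherwise. In the second case $n_j$ stays at $0$. In both cases $\dot c=-\gamma$. The sum $\sum_j g_j$ decreases continuously to $-\infty$ with $\gamma$, and equals $\Lambda(1-Lp_L)\ge L$ at $\gamma=p_L\Lambda$. So some $\gamma\ge p_L\Lambda$ makes it equal to $L$. Then $\Lambda>g_1\ge\dots\ge g_L$ and $g_L\le0$. Hence $\pi_L$ is the fastest multiplier. The stage ends with $\pi_L=1$, $n_L=0$ and $c=-p_L$.

*Stage B.* Keep $c=-p_L$. Each class $j<L$ uses $g_j=p_j\Lambda$ until $\pi_j$ or $n_j$ reaches $1$. It then rests, with $g_j=\Lambda$ if $n_j=1$ and $g_j=0$ otherwise. Class $L$ rests with $g_L=L-\sum_{j<L}g_j$, which is nonpositive as long as $g_1\ge p_1\Lambda$. In both stages, $\pi_j+n_j$ grows at rate at least $\Lambda$ until class $j$ rests. So all classes rest by time $2/\Lambda$.

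By the last equation in (7), class $j$ rests with $n_j=1$ exactly when $1-2p_j+p_L\le0$. If this holds for $j=1$, the flow has stopped. Otherwise every class rests with $\pi_j=1$. Class 1 is the last to do so, since $\pi_1$ is the slowest positive multiplier in both stages.

*Stage C*, needed only in the latter situation. Take $g_j=1/(S(1-p_j))\in(0,\Lambda]$. All $\pi_j$ remain at $1$, and $\dot c=1/S$ until $n_1=1$, that is, until $c=1-2p_1$. This takes time $(1-2p_1+p_L)S$. Afterwards $g=(L,0,\dots,0)$ is stationary.

CASE iii. Here $L/2<\Lambda<L$. For the first vector, take $g_j=\dot c$ for $j\ge3$ throughout.

- Until $n_1=n_2=1$, use $\dot c=1-\Lambda/L$ and $g_1=g_2=\Lambda/2+\dot c$.
- Then use $\dot c=(L-2\Lambda)/(L+2)<0$ and $g_1=g_2=\Lambda+2\dot c>0$, until $c=0$ and $\pi_1=\pi_2=1$.
- Afterwards $g_1=g_2=L/2$ is stationary.

In the first two phases, $\pi_1+\pi_2-\sum_{j\ge3}n_j$ has derivative $2\Lambda-L$. It goes from $0$ to $2$, so $\tau=2/(2\Lambda-L)$.

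For the second vector, consider the point $n_1=n_2=\pi_2=1$, $\pi_1=0$, and $n_j=1/3$ for $j\ge3$. It satisfies complementary slackness with $g=(\Lambda,L-\Lambda,0,\dots,0)$. This $g$ forces $n_1=n_2=\pi_2=1$ at every maximizer, so the maximizer is unique. Thus $Z=\sum_{j\ge2}n_j-\pi_1$ ends at $(L+1)/3$.

We always have $c=n_3\ge0$ and $\pi_1\le1/2$. When $c=0$, $Z\le n_2\le1/2$. When $c>0$, all $n_j$ are positive, and (7) gives $\dot Z\le L-\Lambda$. Hence $\tau\ge\big((L+1)/3-1/2\big)/(L-\Lambda)$. □

Part iii supports the advice in [19] to avoid $((L-2)/2,L-1)$. The right end of this interval is the margin of the reinforced hinge loss [13]. At a point where two classes tie and the others are absent, the time is exactly the reciprocal of the distance from $\lambda$ to the uncalibrated interval.

**Corollary 5.** *As $\lambda\to\infty$, $\tau^*\to0$ if and only if $2\max_jp_j(X)\ge1+\min_jp_j(X)$ almost surely. In that case, $\tau^*\le2/(\lambda+1)$ whenever $\lambda+1\ge3L$.*

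*Proof.* The condition gives $p_1\ge1/2$ and $p_L\le1/(2L-1)$, so Proposition 4.ii applies once $\Lambda\ge3L$. If the condition fails with positive probability, then $\tau(p(X))$ has a positive limit on that event. This follows from Proposition 4.ii for nonuniform $p$. For uniform $p$ and $\lambda\ge1$, the choice $g_j=1$ gives $\tau=1$. Fatou's lemma then gives $\liminf\tau^*>0$. □

The case $\lambda\le-1$ corresponds to the loss of Lee et al. [10]. Relative to it, the pointwise time for large $\lambda$ tends to the fraction $[1-2p_1+p_L]_+/(1-p_1)$. For $p=(0.4,0.35,0.25)$ this fraction is $3/4$. The gain is unbounded only where one class has probability at least $1/2$, which is essentially where one-versus-rest is already Fisher consistent [12].

## 6. Bayes consistency without classification calibration

The one-versus-rest and Weston–Watkins losses, and the loss (1) with $0\le\lambda\le(L-2)/2$, are uncalibrated for $L\geq3$ [12, 19, 22]. Their minimizers can assign the same top score to classes of different probability. Smoothing the hinge is a known remedy [24]. We show that the loss and the solver can both be left unchanged, because the path followed by SMO records which class is most probable.

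**Theorem 6.** *Let the loss be (1) with any $\lambda\in\mathbb R$, the one-versus-rest loss, or the Weston–Watkins loss. Assume (H1)–(H3). Fix any $s>0$, and let $\bar w$ be the average of $w^t$ over $0\le t<\lfloor s\rho MNC\rfloor$. Then the expected misclassification risk of $\arg\max_j\bar w_j$ converges to the Bayes risk. Moreover,*

$$\limsup_{N\to\infty}\ \mathbb E[\mathcal P(\bar w)-\min\mathcal P]\le\sqrt{8MR^*_\Psi/s}.$$

*Proof.* See Appendix B. The constraint defining $Q_p$ forces the multipliers of a most probable class to differ from those of a less probable one. A comparison principle shows that the accumulated difference of their scores is at least as large as this difference. □

With a Gaussian kernel on a compact set, one run of SMO thus solves the uncalibrated problem to any prescribed accuracy and gives a universally consistent classifier. This is compatible with [22], where calibration is necessary for *all* minimizing sequences to be consistent.

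## 7. Conclusions

The linear program that decides whether a hinge loss is calibrated also determines its training time. Calibration depends on the solutions of that program, and training time on how long steepest ascent takes to solve its dual. For the variable margin family, this explains the slow interval observed in [19] and shows when a large margin helps.

The results are asymptotic and concern random selection without an offset. They do not give the constant for greedy or cyclic rules, and they do not cover the Crammer–Singer loss. If all KKT conditions hold within a tolerance $\delta$, the gap is at most $M\delta$. Our lower bound therefore applies to that stopping rule too, but the rule may stop later than $T_\varepsilon$.

## Appendix A: Detailed proof of Theorem 3

We first verify Property 2, and then combine Lemmas 7–10.

*Proof of Property 2.* Write $k=(y,r)$ and $p_k=p_y$. The normal cone of $Q_p$ is the sum of the normal cone of the box and the subspace $\{(\langle v_k,f\rangle)_k:f\in V\}$. Hence (5) is the gradient flow of $-\langle m,\cdot\rangle_p$ restricted to $Q_p$.

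By [3, Ch. III–IV], this flow has a unique Lipschitz solution. Its right derivative $\dot b$ is the projection of $m$ on the tangent cone, its speed $\|\dot b\|_p\le\|m\|_p$ is nonincreasing, and it is the limit of the iterations $b\mapsto\operatorname{proj}_{Q_p}(b+\eta m)$ as $\eta\to0$. In particular, $\dot D_p=\|\dot b\|_p^2$, and $\dot b=0$ exactly at maximizers. Linear programming duality identifies the maximum.

There are at most $3^{LM}$ tangent cones, so there are at most $3^{LM}$ intervals of constant speed. If the speed is $\sigma$ on $[s,s']$, then

$$\sigma^2(s'-s)=\langle m,b(s')-b(s)\rangle_p\le\langle\dot b(s),b(s')-b(s)\rangle_p\le\sigma^2(s'-s).$$

Equality forces $b(s')-b(s)=(s'-s)\dot b(s)$, so the flow is piecewise linear.

Write $m_k-\dot b_k=\langle v_k,f\rangle+\nu_k$ with $\nu_k\in\mathcal N(b_k)$. We have $\langle m-\dot b,\dot b\rangle_p=0$, $\sum_kp_k\dot b_kv_k=0$ and $\nu_k\dot b_k\le0$. It follows that $\dot b_k=m_k-\langle v_k,f\rangle$ on $J=\{k:\dot b_k\ne0\}$.

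If $J\neq\emptyset$, the system $\langle v_k,f'\rangle=m_k$, $k\in J$, has no solution, since a solution would give $\langle m,\dot b\rangle_p=0$. There are finitely many such systems. So some coordinate moves at speed at least $\kappa>0$, where $\kappa$ depends only on the loss. Each moving piece lasts at most $1/\kappa$, and $\tau(p)\le3^{LM}/\kappa$.

To bound the score, take the smallest closed cell of the arrangement $\{\langle v_k,\cdot\rangle=m_k\}$ that contains $f$. Write $f=f_0+d$, with $f_0$ in a fixed bounded subset of this cell and $d$ in its recession cone. Then $\dot b_k\langle v_k,d\rangle\le0$ for all $k$, and the $p$-weighted sum of these terms is zero. Thus $\langle v_k,d\rangle=0$ on $J$. Off $J$, the residuals at $f_0$ have weakly the same signs as at $f$. So $f_0$ is also a score, and the score of least norm is uniformly bounded. This score and the projection on $Q_p$ are semialgebraic in $(p,b)$, which gives measurability. □

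Let $B=M\max|m_{yr}|$. Since $W(a^t)$ is nondecreasing and starts at zero,

$$0\le W(a^t)\le B,\qquad\|w^t\|^2\le2BNC. \tag{8}$$

For $I=[s,s']$ and a sequence $x^t$, write $\Sigma_I[x]=h\sum_tx^t$, where the sum is over $\lfloor s/h\rfloor\le t<\lfloor s'/h\rfloor$. Then $\Sigma_I[1]=|I|+O(h)$.

At a state $a$, let $\Delta_k$ be the increment that (4) would produce, and let $\nu_k=G_k-\rho C\Delta_k$. Then $\nu_k\in\mathcal N(a_k+\Delta_k)$, so $\nu_k\Delta_k\ge0$. The update raises $W$ by $\Gamma_k/N$, where

$$\Gamma_k=G_k\Delta_k-\tfrac12\rho C\Delta_k^2\ \ge\ \tfrac12G_k\Delta_k\ \ge\ \tfrac12\rho C\Delta_k^2. \tag{9}$$

We write $x^+$ and $x^-$ for positive and negative parts.

**Lemma 7.** *Let $\beta\in[0,1]^{MN}$ depend only on the training set, and put $R_I(\beta)=N^{-1}\sum_k\Sigma_I[\nu_k^+(1-\beta_k)+\nu_k^-\beta_k]\ge0$. Then*

$$\tfrac12\mathbb E\|a(s')-\beta\|_N^2-\tfrac12\mathbb E\|a(s)-\beta\|_N^2+\mathbb ER_I(\beta)\le\Sigma_I[1]\ \mathbb E[W(a(s'))-W(\beta)]+\frac B{\rho C}.$$

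*Proof.* Expanding the square gives

$$\tfrac12\rho C\big[(a_k+\Delta_k-\beta_k)^2-(a_k-\beta_k)^2\big]=G_k(a_k-\beta_k)+\Gamma_k-\nu_k^+(1-\beta_k)-\nu_k^-\beta_k.$$

Average over the $MN$ choices of $k$ and divide by $\rho CN$. By concavity, $N^{-1}\sum_kG_k(a_k-\beta_k)\le W(a)-W(\beta)$. The terms $\Gamma_k$ contribute $1/(\rho C)$ times the expected increase of $W$. Sum over the iterations, using the monotonicity of $W(a^t)$ and (8). □

**Lemma 8.** *Let $u(x,y)\in V$ be bounded and measurable. Let $\varphi(x,y,t)\in[0,A]$ be measurable, and monotone and 1-Lipschitz in $t$. Let $P_N$ and $P$ denote empirical and population means. For every fixed $A'$,*

$$\mathbb E\sup_{\|w\|^2\le A'NC}\big|(P_N-P)\,\varphi\big(X,Y,\langle u(X,Y),w(X)\rangle\big)\big|\to0.$$

*Proof.* By symmetrization, it suffices to bound the Rademacher average given the sample. Fix $\theta>0$. The component of $(w(X_i))_i$ along the eigenvectors of $\mathbf K$ with eigenvalue at most $\theta/C$ has squared norm at most $\theta A'N$. Deleting it changes the Rademacher average by at most $\sup|u|\sqrt{\theta A'}$.

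After this deletion, the vectors of arguments $(t_i)_i$ lie in a subspace of dimension $d\le(1+1/\theta)\,\mathrm{df}\,\dim V$. Write $\varphi=\int_0^A\mathbb I[\varphi>c]\,dc$. For fixed $c$, each indicator is constant or is a threshold condition on $t_i$. These indicators therefore form a class of VC dimension at most $d$ [4, Theorem 4.2.1].

The lemmas of Sauer and Massart [20] bound the remaining average by $O\big(A\sqrt{(d+1)\log(eN/(d+1))/N}\big)$. It is also at most $A$, and $d/N\to0$ in probability by (H2). Let $N\to\infty$ and then $\theta\to0$. □

**Lemma 9.** *For each $s$, there are weights $\omega_i\in[0,1]$, depending only on the training set, such that $\hat b_{(i,r)}(s)=\omega_ib^N_{(i,r)}(s)$ satisfies*

$$\mathbb E\,\frac1N\sum_i(1-\omega_i)\to0,\qquad\mathbb EW(\hat b(s))\to D(s).$$

*Proof.* Let $u(x,y)=\sum_rb_{yr}(s;p(x))v_{yr}$ and $\xi_i=K(X_i,\cdot)u(X_i,Y_i)$. The definition of $Q_p$ says that $\mathbb E[u(X,Y)\mid X]=0$. Let $\omega$ be the maximizer of least norm in the SVM duality

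$$J^*:=\max_{\omega\in[0,1]^N}\Big\{\frac1N\sum_i\omega_i-\frac C{2N}\Big\|\sum_i\omega_i\xi_i\Big\|^2\Big\}=\min_w\Big\{\frac1N\sum_i[1-\langle w,\xi_i\rangle]_++\frac{\|w\|^2}{2NC}\Big\}.$$

Taking $w=0$ shows that $J^*\le1$ and that the minimizer has $\|w\|^2\le2NC$.

Let $\varphi(t)=\min\{A,[1-t]_+\}$, and suppose that every nonzero $p_y(x)$ is at least $1/A$. We claim that, for every $w$,

$$\sum_yp_y(x)\,\varphi(\langle u(x,y),w(x)\rangle)\ge1.$$

If the truncation is active for a label of positive probability, that label alone contributes at least $1$. Otherwise the claim is Jensen's inequality for the hinge.

By Lemma 8, $\liminf\mathbb EJ^*$ is at least the probability of the set of such $x$. Letting $A\to\infty$ gives $\mathbb EJ^*\to1$. Now

$$1-J^*=\frac1N\sum_i(1-\omega_i)+\frac{\|w_{\hat b}\|^2}{2NC},$$

so both terms tend to zero in mean. Since $\mathbb E\,N^{-1}\sum_km_kb_k^N(s)=D(s)$, the lemma follows. □

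**Lemma 10.** *For fixed $s<s'$, uniformly over random vectors $a\in[0,1]^{MN}$,*

$$\tfrac12\mathbb E\|b^N(s')-a\|_N^2-\tfrac12\mathbb E\|b^N(s)-a\|_N^2\le(s'-s)\,[D(s')-\mathbb EW(a)]+o(1).$$

*Proof.* By (5), for almost every $t$,

$$\frac d{dt}\,\tfrac12\|b^N(t)-a\|_N^2\le\frac1N\sum_{k=(i,r)}\big(m_k-\langle v_k,f(t;p(X_i))\rangle\big)\big(b^N_k(t)-a_k\big).$$

Because $b(t;p)\in Q_p$, the terms containing $b^N$ have expectation $D(t)\le D(s')$. After integration, the other terms equal $-(s'-s)N^{-1}\sum_ka_k(m_k-\langle v_k,\bar f(X_i)\rangle)$. Here $\bar f(x)$ is the mean of $f(t;p(x))$ over $[s,s']$, a bounded measurable function.

By (H3), there are $u_N\in H\otimes V$ with $\mathbb E|u_N(X)-\bar f(X)|\to0$ and $\|u_N\|^2=o(NC)$. The inequality $\|w_a\|^2\ge2\langle w_a,u_N\rangle-\|u_N\|^2$ gives

$$W(a)\le\frac1N\sum_ka_k\big(m_k-\langle v_k,u_N(X_i)\rangle\big)+\frac{\|u_N\|^2}{2NC}.$$

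Replacing $u_N$ by $\bar f$ costs $o(1)$ in expectation, uniformly in $a$. □

*Proof of Theorem 3.*

**Trajectory.** Partition $[0,s]$ into intervals $I_l=[s_l,s_{l+1}]$ of length at most $\eta$. On $I_l$, apply Lemma 7 with $\beta=\hat b(s_l)$. By Lemma 9,

$$\tfrac12\mathbb E\|a(s_{l+1})-b^N(s_l)\|_N^2+\mathbb ER_{I_l}(\hat b(s_l))\le\tfrac12\mathbb E\|a(s_l)-b^N(s_l)\|_N^2+|I_l|\,[\mathbb EW(a(s_{l+1}))-D(s_l)]+o(1).$$

Add Lemma 10 with $a=a(s_{l+1})$. The terms in $W$ cancel, leaving $|I_l|\,[D(s_{l+1})-D(s_l)]$. Summing over $l$ gives

$$\tfrac12\mathbb E\|a(s)-b^N(s)\|_N^2+\sum_l\mathbb ER_{I_l}(\hat b(s_l))\le\eta D(s)+o(1). \tag{10}$$

Since $\eta$ is arbitrary, the first claim of part i follows.

**Dual value.** The case $s=0$ is trivial. For $s>0$, apply Lemma 7 on $[s-\eta,s]$ with $\beta=\hat b(s)$. The flow has speed at most $B$, so

$$\eta\,[\mathbb EW(a(s))-D(s)]\ge-\tfrac12\eta^2B^2-o(1).$$

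Thus $\liminf\mathbb EW(a(s))\ge D(s)$. On the other hand, $W(a(s))\le N^{-1}\sum_km_ka_k(s)$. The right side tends to $D(s)$ in $L^1$, by the first claim and the law of large numbers. This proves part i.

**Upper bound.** The duality gap equals $N^{-1}\sum_k\gamma_k$, where $\gamma_k=[G_k]_+-a_kG_k\in[0,|G_k|]$. If $\nu_k=0$, then $\Gamma_k=G_k^2/(2\rho C)$. If $\nu_k\ne0$, then $G_k\Delta_k=\gamma_k$, and (9) gives $\Gamma_k\ge\gamma_k/2$. In either case, $\gamma_k\le\theta+2\rho C\Gamma_k/\theta$ for $0<\theta\le\rho C$. Summing over $k$ and over the iterations in $I=[s_1,s_2]$, and using part i, gives

$$\mathbb E\,\Sigma_I[\mathrm{gap}]\le M\theta|I|+\frac2\theta\,[D(s_2)-D(s_1)]+o(1). \tag{11}$$

On $I=[\tau^*,s]$ the function $D$ is constant, so the left side tends to zero. If $T_\varepsilon>s/h$, then $\Sigma_I[\mathrm{gap}]\ge\varepsilon\,\Sigma_I[1]$. Markov's inequality proves part ii.

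**Lower bound.** By weak duality and monotonicity, the gap at every iteration $t\le s/h$ is at least $W(a(\tau^*))-W(a(s))$. This converges in probability to $R^*_\Psi-D(s)$, which proves part iii. □

## Appendix B: Detailed proof of Theorem 6

For $I=[s_1,s_2]$, let $F_I=\Sigma_I[w]$, and let $\Delta_I$ denote the increment of a function over $I$. For $p_y(x)>0$, define

$$\zeta_{yr}(x)=|I|\,m_{yr}-\langle v_{yr},F_I(x)\rangle-\Delta_Ib_{yr}(\cdot\,;p(x)).$$

The next lemma says that the accumulated decision function obeys (5) at a new input point.

**Lemma 11.** *For every $I$ and $r$, and a new example $(X,Y)$,*

$$\mathbb E\Big[\min\{1,\zeta_{Yr}^+(X)\}\,\mathbb I[\max_Ib_{Yr}<1]+\min\{1,\zeta_{Yr}^-(X)\}\,\mathbb I[\min_Ib_{Yr}>0]\Big]\to0.$$

*Proof.* The conditional mean of one increment of $a_k$ is $h(G_k-\nu_k)$. Hence $\Delta_Ia_k=\Sigma_I[G_k-\nu_k]+\mathcal M_k$, where $\mathcal M_k$ is a sum of martingale differences. By (8) and (9), $\mathbb E\|\mathcal M\|_N^2\le2B/(\rho C)$. Together with Theorem 3.i, this shows that at the training points $\zeta_k=\Sigma_I[\nu_k]$, up to an error whose expected squared $\|\cdot\|_N$-norm tends to zero.

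Use (10) for a partition of $[0,s_2]$ that contains $s_1$, and fix $\delta>0$. If $b_k^N\le1-\delta$ on $I$, then $1-\hat b_k\ge\delta$ at the grid points in $I$. For these indices,

$$\mathbb E\,\frac1N\sum_k\Sigma_I[\nu_k^+]\le\eta B/\delta+o(1).$$

If $b_k^N\ge\delta$ on $I$, then $\hat b_k\ge\delta/2$ at those grid points, except for a set of indices of expected size $o(N)$, by Lemma 9. Outside that set, the same bound holds for $\nu_k^-$ with $2\eta B/\delta$.

Let $N\to\infty$, then $\eta\to0$, then $\delta\to0$. This proves the claim with the training mean in place of the population mean. By (8), $\|F_I\|^2=O(NC)$, so Lemma 8 transfers each of the two terms to the population. □

*Proof of Theorem 6.* By convexity, $\mathcal P(\bar w)-\min\mathcal P$ is at most the average gap. The bound on the objective follows from (11) on $[0,s]$, after optimizing over $\theta$.

For consistency, use only intervals whose endpoints are rational multiples of $s$. By Lemma 11, every subsequence has a further subsequence along which the following holds for almost every $x$, all such $I$, and all $k=(y,r)$ with $p_y(x)>0$:

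$$b_k<1\text{ on }I\ \Rightarrow\ \zeta_k\le o_P(1),\qquad b_k>0\text{ on }I\ \Rightarrow\ \zeta_k\ge-o_P(1). \tag{12}$$

Fix such an $x$. Name the classes so that class 1 is most probable and class 2 is any class with $p_2<p_1$. Let $\delta(I)=\langle e_1-e_2,F_I(x)\rangle$, which is additive in $I$. The function $\bar w$ is a positive multiple of $F_{[0,s]}$. By dominated convergence, it is therefore enough to show that $P(\delta([0,s])>0)\to1$.

CASE I: $p_1=1$. Every $v_{1r}$ has positive inner product with $\tilde e_1$, so $Q_p=\{0\}$. By (12), $\langle v_{1r},F_{[0,s]}(x)\rangle\ge s\,m_{1r}-o_P(1)$ for all $r$. For each of the three losses, this implies $\delta([0,s])\ge s-o_P(1)$.

CASE II: $p_1<1$. Let $\sigma k$ be the hinge obtained from $k$ by exchanging classes 1 and 2. Put $\theta_k=\langle v_k,e_1-e_2\rangle$, and let $p_k$ be the probability of the label of $k$. Then

$$m_{\sigma k}=m_k,\qquad\theta_{\sigma k}=-\theta_k,\qquad v_k-v_{\sigma k}=\theta_k(e_1-e_2).$$

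For all three losses, hinges of label 1 have $\theta_k\ge0$, and hinges of label 2 have $\theta_k\le0$. On the set $\mathcal K=\{k:\theta_k>0,\ p_{\sigma k}>0\}$, define $d_k=(b_{\sigma k}-b_k)/\theta_k$. The constraint $\sum_kp_kb_k\theta_k=0$ becomes

$$\sum_{k\in\mathcal K}p_{\sigma k}\theta_k^2\,d_k=(p_1-p_2)A,\qquad A:=\sum_r\theta_{1r}b_{1r}\ge0. \tag{13}$$

*Step 1: $A(t)>0$ for all $t>0$.* Suppose that $v_k=-v_{k'}$ and $m_k+m_{k'}>0$. By (5), $b_k+b_{k'}$ grows at rate at least $m_k+m_{k'}$ whenever it is below $1$. So it is positive for all $t>0$.

For Weston–Watkins, choose $j\ne1$ with $p_j>0$. The constraint gives $p_1\sum_rb_{1r}=\sum_{y\ne1}p_yb_{y1}$. Hence $A=0$ would imply $b_{1j}=b_{j1}=0$, which is impossible.

For the loss (1), $A=\pi_1+n_2$ in the notation of (7). If $A=0$, then $(1-p_1)n_1=c=-p_2\pi_2$, so $\pi_1=n_1=0$. For $\lambda>-1$, this contradicts the observation above. For $\lambda\le-1$, it contradicts the explicit solution in Case i of Proposition 4, which is valid for all $L\ge2$. One-versus-rest is treated like $\lambda=1$, with $c=0$.

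*Step 2: comparison.* By (13), the continuous function $\mu=\max_{k\in\mathcal K}d_k$ is positive on $(0,s]$. Fix a small $t_0>0$. Partition $[t_0,s]$ so finely that, on each piece $I$, an index $k$ attaining the maximum at the right endpoint has $d_k>0$ throughout $I$. Then $b_k<1$ and $b_{\sigma k}>0$ on $I$. By (12),

$$\theta_k\big(\delta(I)-\Delta_Id_k\big)=\zeta_{\sigma k}-\zeta_k\ge-o_P(1).$$

The choice of $k$ gives $\Delta_Id_k\ge\Delta_I\mu$. Summing over the pieces,

$$\delta([t_0,s])\ge\mu(s)-\mu(t_0)-o_P(1).$$

*Step 3: the initial interval.* For small $t_0$, all multipliers are below $1$ on $[0,t_0]$. By (12), $\langle v_{1r},F_{[0,t_0]}(x)\rangle\ge-O(t_0)-o_P(1)$ for every $r$. The vector $e_1-e_2$ is a sum of one or two of the $v_{1r}$. Hence $\delta([0,t_0])\ge-O(t_0)-o_P(1)$.

Since $\mu(t_0)=O(t_0)$, we obtain $\delta([0,s])\ge\mu(s)-O(t_0)-o_P(1)$, with $\mu(s)>0$. Choosing $t_0$ small completes the proof. □
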